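\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}
\title{No Gohberg--Semencul formula of bounded degree and linear size exists for two-level Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
In this paper, we determine how large an inversion formula for block Toeplitz matrices with Toeplitz blocks (BTTB) must be. For a symmetric positive definite Toeplitz matrix of order $n$, the Gohberg--Semencul formula writes the inverse as a polynomial of degree two in $n$ precomputed numbers. We prove that nothing of this kind exists for BTTB matrices with $n\times n$ blocks of order $n$. Let $N=n^2$, and consider formulas that give the inverse of every such matrix as a fixed polynomial of degree $D$ in $s$ precomputed numbers, which may depend on the matrix in any way. For every fixed $D$, the least possible $s$ is $N^{1+1/D}$ up to logarithmic factors. The lower bound is unconditional and already holds for symmetric diagonally dominant $M$-matrices with condition number at most three. It also holds for approximate formulas: for each $\delta>0$ there is a $p$ such that accuracy $N^{-p}$ requires $s\geq N^{1+1/D-\delta}$ for large $N$. Consequently, no fixed sequence of linear transforms and a bounded number of stored multiplier vectors of length $\mathcal{O}(N)$ applies all BTTB inverses. Kronecker sums of two symmetric positive definite Toeplitz matrices form a thin subfamily to which the lower bound does not apply.

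\section{Introduction}\label{section1}

Implicit schemes for fractional and other nonlocal diffusion equations often solve a system with the same structured matrix at every time level, so it pays to invert this matrix once. In the 1D case the matrix is Toeplitz. If $A$ is a symmetric positive definite (SPD) Toeplitz matrix of order $n$ and $x=(x_0,\dots,x_{n-1})^T$ is the first column of $A^{-1}$, the Gohberg--Semencul formula (GSF) \cite{GS} states that
\begin{equation}\label{1.1}
A^{-1}=\frac1{x_0}\left(L(x)L(x)^T-L(\hat x)L(\hat x)^T\right),\qquad \hat x=(0,x_{n-1},\dots,x_1)^T,
\end{equation}
where $L(x)$ is the lower triangular Toeplitz matrix with first column $x$. Jian et al.\ \cite{Jian} used the GSF for a distributed-order and Riesz space fractional diffusion-wave equation, so that each solve takes four fast Fourier transforms (FFTs). In the 2D case their matrix is block Toeplitz with Toeplitz blocks (BTTB). They noted that the GSF is then unavailable, and turned to a preconditioned iteration. We ask whether some other formula could take its place.

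Inversion of BTTB matrices has been studied for decades. Let $N$ be the order of the matrix, and let the blocks have order $\sqrt N$. The block formula of Gohberg and Heinig \cite{GH}, the theory of displacement rank \cite{KKM} and the recursion of Wax and Kailath \cite{WK} describe the inverse by about $N^{3/2}$ numbers. Sakhnovich \cite{Sak} recovered the inverse from $\mathcal{O}(N)$ numbers, through an expression that contains the inverse of another large matrix. Khalil et al.\ \cite{KMS} described BTTB systems by syzygies and stated superfast multilevel solvers as a main challenge. Olshevsky et al.\ \cite{OOT} gave a fast approximate inversion for matrices close to low Kronecker rank. Li and Liu \cite{LL} recently gave a hierarchical solver for the related 2D nonuniform Fourier matrices, with a number of levels that grows with $N$. On the negative side, Serra Capizzano and Tyrtyshnikov \cite{ST} and Noutsos et al.\ \cite{NSV} showed that preconditioners from circulant-like matrix algebras lose superlinear or optimal convergence in the multilevel case.

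However, these negative results concern particular algebras, and we know of no lower bound for general inversion formulas. Counting parameters does not give a superlinear bound, because a BTTB matrix has fewer than $4N$ of them.

We now state the problem. Let $\Omega=\{0,\dots,n-1\}^2$ and $N=n^2$. A \emph{BTTB matrix of side $n$} is a matrix $T=(a_{u-v})_{u,v\in\Omega}$, and the numbers $a_\kappa$, $\kappa\in\Z^2$, are its \emph{coefficients}. Let $\mathcal{T}_n$ be the set of real BTTB matrices of side $n$ with
\begin{equation}\label{1.2}
a_0=1,\qquad a_\kappa=a_{-\kappa}\leq0\quad(\kappa\neq0),\qquad \sum_{\kappa\neq0}|a_\kappa|\leq\frac12 .
\end{equation}
These are symmetric $M$-matrices with spectrum in $[\frac12,\frac32]$. They arise, after scaling, from a short implicit time step for a diffusion with a symmetric jump kernel.

A \emph{formula of degree $D$ with $s$ generators} is a map
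\[
\Phi:\C^s\to\C^{N\times N}
\]
whose entries are polynomials of total degree at most $D$. It has \emph{accuracy $\varepsilon$} if for every $T\in\mathcal{T}_n$ there is a $g\in\C^s$ such that all entries of $\Phi(g)-T^{-1}$ have modulus at most $\varepsilon$. The generators $g$ may be any function of $T$, at any cost, and the coefficients of $\Phi$ are unrestricted. A formula that is exact on a dense subset of $\mathcal{T}_n$ has accuracy $\varepsilon$ for every $\varepsilon>0$. In this language, \eqref{1.1} has degree two and the $n$ generators $x/\sqrt{x_0}$.

This paper has two goals. (1) We construct, for every $D$, a formula of degree $D$ with $\mathcal{O}(DN^{1+1/D})$ generators that is exact for generic BTTB matrices (Theorem \ref{th2.1}). (2) We prove that this is optimal up to logarithmic factors, which is our main result (Theorem \ref{th5.2}). For large $n$ and $D\leq\frac14\log N$, every formula of degree $D$ with accuracy $\exp(-C\log^4N)$ satisfies
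\begin{equation}\label{1.3}
s\geq cD\left(\frac{N}{\log^8N}\right)^{1+1/D}.
\end{equation}
Here and below, $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm. A slightly weaker bound holds at polynomial accuracy. In particular, the classical block formula is nearly optimal in degree two, and an exact formula with $\mathcal{O}(N)$ generators needs degree at least of order $\log N/\log\log N$.

The lower bound measures a set of matrices by the dimension of the space spanned by products of their entries. This method is due to Shoup and Smolensky \cite{SS}, who applied it to Vandermonde matrices; see also Kumar and Volk \cite{KV} and the elusive functions of Raz \cite{Raz}. By the GSF this dimension is small for Toeplitz inverses, and our main task is to show that it is nearly maximal for BTTB inverses. We show that hierarchical low-rank matrices of the type used in \cite{CGP}, with ranks close to the square root of the block size, are limits of fixed linear images of BTTB inverses. We then count with Schur--Weyl duality and its classical link to monotone subsequences \cite{Sch,Rains}. The passage to approximate formulas uses high-order vanishing, as in the method of multiplicities \cite{DKSS}. The upper bound is close in spirit to the terse representation of bivariate Gr\"obner bases of van der Hoeven and Larrieu \cite{HL}.

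The paper is organized as follows. Section \ref{section2} derives the formulas of degree $D$. Section \ref{section3} contains the dimension estimates. Section \ref{section4} treats products and powers of BTTB matrices. The lower bounds are proved in Section \ref{section5}. Section \ref{section6} gives consequences for 2D and higher-dimensional problems, and Section \ref{section7} concludes.

\section{The derivation of formulas of degree $D$}\label{section2}

Let $T$ be a nonsingular complex BTTB matrix of side $n\geq3$. We extend its coefficients $a$, and all vectors on $\Omega$, by zero to $\Z^2$. Let $Z^\kappa$ be translation by $\kappa\in\Z^2$, let $|\kappa|$ be the maximum norm, and let $\partial\Omega$ be the set of points on the four sides of $\Omega$. For $p\in\partial\Omega$, let $g_p$ be the column of $T^{-1}$ with index $p$, and let $\mathcal{G}$ be the span of these columns.

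For $0\leq j<n$, let $S_j$ consist of the points of $\partial\Omega$ each of whose coordinates is a multiple of $j+1$ or equals $n-1$. Then $|S_j|\leq12n/(j+1)$. We say that a property holds for \emph{generic} $T$ if it holds outside an algebraic set that does not contain the identity $I$.

\begin{lemma}\label{lemma2.1}
For generic $T$ and every $0\leq j<n$, each vector of $\mathcal{G}$ is a linear combination of the $\mathcal{O}(n(j+1))$ vectors
\begin{equation}\label{2.1}
Z^\kappa g_p,\qquad p\in S_j,\quad|\kappa|\leq j .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega^+=[-j,n+j)^2$ and $\Omega^-=[j+1,n-j-1)^2$, the latter possibly empty. Let $\mathcal{K}$ be the space of vectors $u$ supported in $\Omega^+$ whose convolution $a*u$ vanishes on $\Omega^-$. For $p\in\partial\Omega$, the convolution $a*g_p$ vanishes on $[1,n-1)^2$. Hence $\mathcal{K}$ contains $\mathcal{G}$ and the vectors \eqref{2.1}.

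For $T=I$, the equations defining $\mathcal{K}$ are independent, and the vectors \eqref{2.1} include the unit vectors of all points of $\Omega^+\setminus\Omega^-$. The rank of a matrix whose entries are rational in $T$ and regular at $I$ is generically at least its rank at $I$. So for generic $T$ we have $\dim\mathcal{K}=|\Omega^+\setminus\Omega^-|$, and the vectors \eqref{2.1} span a space of at least this dimension. They therefore span $\mathcal{K}$.
\end{proof}

\begin{theorem}\label{th2.1}
For all $n\geq3$ and $D\geq1$ there is a formula $\Phi$ of degree $D$ with at most $CDN^{1+1/D}$ generators whose image contains $T^{-1}$ for generic $T$. It has accuracy $\varepsilon$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
For $D=1$ we store $T^{-1}$. Let $D\geq2$. We first recall the block displacement identity \cite{GH,KKM}. Let $G_0$, $H_0$ and $M_0$ be the columns, the rows and the diagonal block of $T^{-1}$ that belong to the side $u_2=0$ of $\Omega$. Define $G_1,H_1,M_1$ in the same way for the side $u_2=n-1$. Generically $M_0$ and $M_1$ are nonsingular, and we put $X_\iota=G_\iota M_\iota^{-1}H_\iota$ for $\iota=0,1$.

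By the Schur complement identity, $T^{-1}-X_\iota$ is the inverse of the submatrix of $T$ obtained by deleting the corresponding side, padded with zeros. The two submatrices are equal. If $\hat Z$ is the truncated shift by $(0,1)$, it follows that $T^{-1}-X_0=\hat Z(T^{-1}-X_1)\hat Z^T$, and so
\begin{equation}\label{2.2}
T^{-1}=\sum_{i=0}^{n-1}\hat Z^i\left(X_0-\hat ZX_1\hat Z^T\right)(\hat Z^T)^i .
\end{equation}
It suffices to give formulas for $X_0$ and $X_1$.

Put $\rho=N^{1/D}$ and $q=\lfloor D/2\rfloor$. For $1\leq i\leq q$, define $j_i$ by
\[
j_i+1=\lceil\rho^{\,i-1}\rceil\quad\text{if $D$ is even},\qquad j_i+1=\lceil\rho^{\,i-1/2}\rceil\quad\text{if $D$ is odd}.
\]
Then $j_{i+1}+1\leq2\rho(j_i+1)$ and $n/\rho\leq j_q+1\leq n$.

We claim that any $12n/(j_i+1)$ or fewer vectors of $\mathcal{G}$ are given by fixed polynomials of degree $q-i+1$ in $\mathcal{O}((q-i+1)N\rho)$ generators. For $i=q$ we store the vectors. For $i<q$ we apply the claim with $i+1$ to the vectors $g_p$, $p\in S_{j_{i+1}}$, and we store the coefficients given by Lemma \ref{lemma2.1} with $j=j_{i+1}$. This raises the degree by one and adds $\mathcal{O}(N(j_{i+1}+1)/(j_i+1))=\mathcal{O}(N\rho)$ generators. The claim follows, and it also holds for $T^T$.

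If $D$ is even, then $j_1=0$. We apply the claim to the columns of $G_\iota M_\iota^{-1}$ and, for $T^T$, to the rows of $H_\iota$. This gives $X_\iota$ with degree $2q=D$.

If $D$ is odd, let $\Gamma$ have as columns the vectors \eqref{2.1} with $j=j_1$, restricted to $\Omega$, and let $\Gamma'$ be the same matrix for $T^T$. By the claim, both have degree $q$. By Lemma \ref{lemma2.1}, $X_\iota=\Gamma Y_\iota\Gamma'^T$, where $Y_\iota$ has $\mathcal{O}(N(j_1+1)^2)=\mathcal{O}(N\rho)$ entries. Storing $Y_\iota$ gives degree $2q+1=D$.

Finally, the segment from $I$ to any $T\in\mathcal{T}_n$ lies in $\mathcal{T}_n$ and contains only finitely many nongeneric matrices. So $\Phi$ is exact on a dense subset of $\mathcal{T}_n$.
\end{proof}

\section{Dimension estimates}\label{section3}

For a set $\mathcal{X}\subset\C^K$, let $h_t(\mathcal{X})$ be the dimension of the space of functions on $\mathcal{X}$ given by polynomials of degree at most $t$. Equivalently, $h_t(\mathcal{X})$ is the largest $h$ for which some $h$ monomials of degree at most $t$ and some $h$ points of $\mathcal{X}$ have a nonsingular evaluation matrix. Matrices are regarded as vectors of their entries.

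\subsection{Formulas, limits and perturbations}

\begin{lemma}\label{lemma3.1}
(i) If $\mathcal{X}$ lies in the closure of the image of a polynomial map of degree at most $D$ on $\C^s$, then $h_t(\mathcal{X})\leq\binom{s+Dt}{Dt}$.

(ii) Let $L_1,L_2,\dots$ be linear maps. If every $Y\in\mathcal{Y}$ is the limit of a sequence $L_iX_i$ with $X_i\in\mathcal{X}$, then $h_t(\mathcal{Y})\leq h_t(\mathcal{X})$.
\end{lemma}

\begin{proof}
(i) A polynomial of degree at most $t$ pulls back to one of degree at most $Dt$ in $s$ variables. If the pullback is zero, the polynomial vanishes on $\mathcal{X}$.

(ii) Take polynomials $P_1,\dots,P_h$ of degree at most $t$ and $h$ points of $\mathcal{Y}$ with a nonsingular evaluation matrix. For large $i$ the evaluation matrix at the approximating points is still nonsingular. So $P_1\circ L_i,\dots,P_h\circ L_i$ are independent on $\mathcal{X}$.
\end{proof}

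The next lemma shows that $h_t$ is fairly stable near a set of integer points.

\begin{lemma}\label{lemma3.2}
Let $\mathcal{Y}\subset\Z^K$ have entries of modulus at most $\Lambda$, where $\Lambda\geq1$, and let $h_t(\mathcal{Y})\geq h$. Suppose that every point of $\mathcal{Y}$ is within $\epsilon\leq1$, in the maximum norm, of a point of $\mathcal{X}\subset\C^K$. If $\mu$ is a positive integer and $\epsilon^\mu h^2(3\Lambda^2)^t<1$, then
\[
h_t(\mathcal{X})\geq\frac{h}{2(K+1)^\mu}.
\]
\end{lemma}

\begin{proof}
Choose $h$ monomials of degree at most $t$ and $h$ points of $\mathcal{Y}$ with a nonsingular evaluation matrix $V$. It is an integer matrix, so $|\det V|\geq1$, and $\|V\|_2\leq h\Lambda^t$. Hence at least half of its singular values are at least $(h\Lambda^t)^{-1}$. So there is a space of coefficient vectors $z$, of dimension at least $h/2$, on which
\begin{equation}\label{3.1}
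\|Vz\|_2\geq(h\Lambda^t)^{-1}\|z\|_2 .
\end{equation}

Suppose that the conclusion fails. There are at most $(K+1)^\mu$ partial derivatives of order less than $\mu$. The vanishing of one of them on $\mathcal{X}$ imposes at most $h_t(\mathcal{X})$ linear conditions on $z$. So our space contains a unit vector $z$ whose polynomial $P$ vanishes on $\mathcal{X}$ together with all these derivatives.

Write a point of $\mathcal{Y}$ as $X+\Xi$ with $X\in\mathcal{X}$ and $\|\Xi\|_\infty\leq\epsilon$. Then $P(X+\Xi)$ has no terms of degree less than $\mu$ in $\Xi$. For each monomial, the terms of degree at least $\mu$ have total modulus at most $\epsilon^\mu(\Lambda+2)^t$. Therefore $|P(X+\Xi)|\leq\sqrt h\,\epsilon^\mu(3\Lambda)^t$ and $\|Vz\|_2\leq h\epsilon^\mu(3\Lambda)^t$. This contradicts \eqref{3.1}.
\end{proof}

\subsection{Hierarchical low-rank matrices}

Let $k\geq2$ and $q\geq1$ be integers. The following parameters are used in the rest of the paper:
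\begin{equation}\label{3.2}
t=k^{2q},\qquad\gamma=\lceil\log_2t\rceil+4,\qquad m=2\gamma k^{q+1},\qquad Q=6q+8 .
\end{equation}
Put $r_0=1$ and $r_j=\gamma k^j$ for $1\leq j\leq q$. Let $\mathcal{I}=\{0,\dots,k^q-1\}^2$, which has $t$ elements. For $0\leq j\leq q$, a \emph{block of level $j$} is the set of $(\alpha,\beta)\in\mathcal{I}$ with given values of $\lfloor\alpha/k^j\rfloor$ and $\lfloor\beta/k^j\rfloor$. It has $k^{2j}$ elements. The blocks form a tree with root $\mathcal{I}$.

Let $\mathcal{W}$ be the set of matrices $W\in\C^{\mathcal{I}\times\mathcal{I}}$ such that, for every $j$ and every block $B$ of level $j$, the rows indexed by $B$ have rank at most $r_j$, and so do the columns indexed by $B$.

We use two classical facts. Let $S_B$ be the symmetric group of a finite set $B$, and let $[\sigma]$ be its irreducible representation for a partition $\sigma$ of $|B|$.
\begin{itemize}
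\item[(F1)] (Schur--Weyl duality \cite{FH}) For a finite-dimensional space $U$, we have $U^{\otimes B}=\bigoplus_\sigma\mathbb{S}_\sigma(U)\otimes[\sigma]$, naturally in $U$. The $GL(U)$-module $\mathbb{S}_\sigma(U)$ is irreducible if $\sigma$ has at most $\dim U$ rows, and is zero otherwise.
\item[(F2)] (Schensted \cite{Sch}) The sum of $(\dim[\sigma])^2$ over the $\sigma$ with more than $r$ rows is the number of permutations of $|B|$ letters with a decreasing subsequence of length $r+1$.
\end{itemize}

\begin{lemma}\label{lemma3.3}
We have $h_t(\mathcal{W})\geq t!/2$.
\end{lemma}

\begin{proof}
Let $\mathcal{A}=\C[S_{\mathcal{I}}]$. For a block $B$ of level $j\geq1$, let $\Pi_B\in\C[S_B]\subset\mathcal{A}$ be the sum of the central idempotents of the partitions with at most $r_j$ rows. Any two blocks are disjoint or nested, so these idempotents commute. Let $P_B$ be the product of the $\Pi_{B'}$ over the blocks $B'\subset B$ of positive level, and put $P=P_{\mathcal{I}}$.

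By (F1), for every finite-dimensional $U$,
\begin{equation}\label{3.3}
\sum_{U'\subset U,\ \dim U'\leq r_j}U'^{\otimes B}=\Pi_BU^{\otimes B}.
\end{equation}
Indeed, the sum of the spaces $\mathbb{S}_\sigma(U')$ is $GL(U)$-invariant, and it is nonzero exactly when $\sigma$ has at most $\min(r_j,\dim U)$ rows.

Call a family $(y_u)_{u\in B}$ in $U$ \emph{admissible} if, for every block $B'\subset B$ of any level $j'$, the vectors $y_u$ with $u\in B'$ span at most $r_{j'}$ dimensions. We claim that the tensors $\bigotimes_{u\in B}y_u$ of admissible families span $P_BU^{\otimes B}$. This is clear at level zero. At level $j\geq1$, a family is admissible exactly when it lies in some $U'$ with $\dim U'\leq r_j$ and is admissible on every child $B'$ of $B$. By induction, the span is
\[
\sum_{U'}\bigotimes_{B'}P_{B'}U'^{\otimes B'}=\Big(\prod_{B'}P_{B'}\Big)\sum_{U'}U'^{\otimes B},
\]
and \eqref{3.3} proves the claim.

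Take $U=\C^t$, so that $\mathcal{A}$ acts faithfully on $U^{\otimes\mathcal{I}}$. For $x=\sum_\pi x_\pi\pi\in\mathcal{A}$, define the polynomial
\[
f_x(W)=\sum_\pi x_\pi\prod_{u\in\mathcal{I}}W_{\pi(u),u}
\]
of degree $t$. If $(y_u)$ and $(y'_v)$ are admissible on $\mathcal{I}$, then $W_{vu}=y_v'^Ty_u$ defines a matrix of $\mathcal{W}$, and
\[
f_x(W)=\Big\langle\bigotimes_vy'_v,\ x\bigotimes_uy_u\Big\rangle
\]
for the standard bilinear form. The operator $P$ is symmetric for this form, since the $\Pi_B$ commute and are invariant under $\pi\mapsto\pi^{-1}$. By the claim, if $f_x$ vanishes on $\mathcal{W}$, then $PxP=0$. Hence
\[
h_t(\mathcal{W})\geq\dim P\mathcal{A}P .
\]

The space $P\mathcal{A}P$ is the intersection of all the spaces $\Pi_B\mathcal{A}$ and $\mathcal{A}\Pi_B$. Since $\mathcal{A}$ is a free $\C[S_B]$-module, (F2) shows that each of these has codimension $\varphi_B\,t!$. Here $\varphi_B$ is the probability that a random permutation of $k^{2j}$ letters has a decreasing subsequence of length $r_j+1$. A union bound and $\gamma\geq6$ give
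\[
\varphi_B\leq\binom{k^{2j}}{r_j+1}\frac1{(r_j+1)!}\leq\left(\frac{e^2k^{2j}}{(r_j+1)^2}\right)^{r_j+1}\leq\left(\frac{e}{\gamma}\right)^{2r_j}\leq4^{-\gamma}\leq t^{-2}.
\]
There are fewer than $t$ blocks of positive level, and $t\geq4$. So $\dim P\mathcal{A}P\geq(1-2/t)\,t!\geq t!/2$.
\end{proof}

\section{Products and powers of BTTB matrices}\label{section4}

In this section we carry the estimate of Lemma \ref{lemma3.3} over to products of BTTB matrices, and then place any such product inside a power of one symmetric BTTB matrix. Both steps rely on a property with no 1D analog: a BTTB matrix can act as an arbitrary matrix between two perpendicular sides of the square.

\subsection{Products}

We identify vectors on $\{0,\dots,m-1\}^2$ with polynomials in $x,y$ of degree less than $m$. In this subsection the degree of a bivariate polynomial is the larger of its two partial degrees. A BTTB matrix of side $m$ multiplies by a Laurent polynomial and then discards all monomials outside the square.

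A \emph{cascade} is a row vector of polynomials
\begin{equation}\label{4.1}
\mathbf{c}(x,y)=C_1(x,y)C_2(x,y)\cdots C_q(x,y),
\end{equation}
where $C_j$ is an $r_{j-1}\times r_j$ polynomial matrix of degree less than $k^{q-j+1}$. For two cascades $\mathbf{c}$ and $\mathbf{c}'$, let $[\mathbf{c}',\mathbf{c}]$ be the $m^2\times m^2$ matrix whose $(v,u)$ entry is the coefficient of $x'^{v_1}y'^{v_2}x^{u_1}y^{u_2}$ in $\mathbf{c}'(x',y')\mathbf{c}(x,y)^T$.

\begin{lemma}\label{lemma4.1}
There are linear maps $L_1,L_2,\dots$ such that every $W\in\mathcal{W}$ is the limit of a sequence $L_i[\mathbf{c}'_i,\mathbf{c}_i]$ with cascades $\mathbf{c}_i,\mathbf{c}_i'$.
\end{lemma}

\begin{proof}
Let $W\in\mathcal{W}$. A rank factorization, padded with zeros, gives $W_{vu}=y'_vy_u^T$ with row vectors of length $r_q$. Both families span at most $r_j$ dimensions on each block of level $j$. For a block $B$ of level $j$, choose an $r_j\times r_q$ matrix $U_B$ whose rows span the same space as the $y_u$, $u\in B$. For the singletons take $U_{\{u\}}=y_u$, and for the root take $U_{\mathcal{I}}=I$ instead. If $\hat B$ is the parent of $B$, then $U_B=M_BU_{\hat B}$ for some $r_j\times r_{j+1}$ matrix $M_B$. Thus
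\begin{equation}\label{4.2}
y_u=M_{B_0(u)}M_{B_1(u)}\cdots M_{B_{q-1}(u)},
\end{equation}
where $B_j(u)$ is the block of level $j$ containing $u$.

We choose interpolation nodes independently of $W$. Start with $k$ distinct nodes of level $q-1$. Given the $k^{q-j}$ nodes of level $j$, let $\ell_{j,0},\ell_{j,1},\dots$ be their Lagrange basis polynomials, which have degree less than $k^{q-j}$. If $j>0$, replace each node by $k$ distinct nearby nodes of level $j-1$. Take these so close that every Lagrange polynomial defined so far changes by less than $1/(qi)$ from a node to its children. With the natural numbering, the nodes $\xi_0,\dots,\xi_{k^q-1}$ of level zero satisfy
\[
|\ell_{j,b}(\xi_\alpha)-1|\leq1/i\quad\text{if }\lfloor\alpha/k^j\rfloor=b,\qquad|\ell_{j,b}(\xi_\alpha)|\leq1/i\quad\text{otherwise}.
\]

For $0\leq j<q$ put $C_{j+1}(x,y)=\sum_{b,b'}M_{B(j,b,b')}\ell_{j,b}(x)\ell_{j,b'}(y)$, where $B(j,b,b')$ is the block of level $j$ with labels $b,b'$. This defines a cascade $\mathbf{c}_i$. By \eqref{4.2}, $\mathbf{c}_i(\xi_\alpha,\xi_\beta)\to y_{(\alpha,\beta)}$ as $i\to\infty$. Define $\mathbf{c}'_i$ from $(y'_v)$ in the same way. It remains to let $L_i$ be evaluation at the points $(\xi_\alpha,\xi_\beta)$ in both pairs of variables.
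\end{proof}

\begin{lemma}\label{lemma4.2}
Every matrix $[\mathbf{c}',\mathbf{c}]$ is a product of $Q$ BTTB matrices of side $m$.
\end{lemma}

\begin{proof}
Extend \eqref{4.1} by $C_{q+1}=I$ and $r_{q+1}=r_q$. Put $w_{q+1}=1$ and $w_j=2k^{q-j+1}$ for $0\leq j\leq q$. Then $r_jw_j\leq m$ for all $j$. For a constant vector $b\in\C^{r_q}$, let $p^{(q+1)}=b$ and $p^{(j-1)}=C_jp^{(j)}$. Thus $p^{(j)}$ has $r_j$ components and $p^{(0)}=\mathbf{c}\,b$. By downward induction, every product of an entry of $C_j$ and a component of $p^{(j)}$ has degree less than $w_j$.

Let $z_{q+1},z_q,\dots,z_0$ denote the variables $x,y,x,\dots$ in alternation. We encode $p^{(j)}$ by the polynomial
\[
\pi_j=\sum_{\beta=0}^{r_j-1}z_j^{\beta w_j}p^{(j)}_\beta ,
\]
which has degree less than $m$. Multiplying $\pi_j$ by the Laurent polynomial $\sum_{\alpha,\beta}z_{j-1}^{\alpha w_{j-1}}z_j^{-\beta w_j}(C_j)_{\alpha\beta}$ gives
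\[
\sum_{\alpha,\beta,\beta'}z_{j-1}^{\alpha w_{j-1}}z_j^{(\beta'-\beta)w_j}(C_j)_{\alpha\beta}\,p^{(j)}_{\beta'} .
\]
The monomials whose exponent of $z_j$ lies in $[0,w_j)$ are exactly those with $\beta'=\beta$, and they add up to $\pi_{j-1}$. To keep only these monomials, we apply the truncated shifts by $z_j^{m-w_j}$ and by $z_j^{w_j-m}$. So three BTTB matrices, independent of $b$, take $\pi_j$ to $\pi_{j-1}$.

Hence there is a product $A$ of $3(q+1)$ BTTB matrices such that $AJ$ is the coefficient matrix of $\mathbf{c}$, where $J$ maps $b$ to $\pi_{q+1}=\sum_\beta b_\beta x^\beta$. Let $A'$ be the same product for $\mathbf{c}'$. Then $[\mathbf{c}',\mathbf{c}]=A'JJ^TA^T$. The projection $JJ^T$ is the product of the truncated shifts by $x^{m-r_q}y^{m-1}$ and by its inverse. Transposes of BTTB matrices are BTTB, so there are $6(q+1)+2=Q$ factors.
\end{proof}

\begin{theorem}\label{th4.1}
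Let $\mathcal{Y}$ be the set of products of $Q$ BTTB matrices of side $m$ whose coefficients lie in $\{0,1,\dots,t\}$. Then $h_t(\mathcal{Y})\geq t!/2$.
\end{theorem}

\begin{proof}
For arbitrary complex coefficients, the bound follows from Lemmas \ref{lemma3.1}(ii), \ref{lemma3.3}, \ref{lemma4.1} and \ref{lemma4.2}. A polynomial of degree at most $t$ in the entries of the product has degree at most $t$ in each coefficient of each factor. If it vanishes when all coefficients lie in $\{0,\dots,t\}$, it vanishes identically. So this restriction does not change $h_t$.
\end{proof}

\subsection{Powers of one symmetric matrix}

\begin{lemma}\label{lemma4.3}
Let $n\geq200Q^3m$. There are index sets $R,R'\subset\Omega$, both translates of $\{0,\dots,m-1\}^2$, with the following property. For every $Y\in\mathcal{Y}$ there is a symmetric BTTB matrix $E$ of side $n$, with zero diagonal and nonnegative coefficients of sum at most $14Qm^2t$, such that
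\[
(E^j)_{R',R}=0\quad(0\leq j<4Q),\qquad(E^{4Q})_{R',R}=Y .
\]
\end{lemma}

\begin{proof}
Write $Y=F_Q\cdots F_1$. Let $f_{2i-1}(\kappa)$, $|\kappa|<m$, be the coefficients of $F_i$, and let $f_{2i}$ be the unit mass at $\kappa=0$. Put
\[
\nu=n-m,\qquad\Delta=12Qm,\qquad e_l=\begin{cases}(1,0),&l\text{ odd},\\(0,1),&l\text{ even},\end{cases}\qquad p_l=l\Delta e_{l+1}.
\]
We define two kinds of weighted \emph{forward steps}:
\begin{itemize}
\item the \emph{crossings} $\nu e_1$ and $\nu e_2$, of weight $1$;
\item the \emph{returns} $p_{l+1}-p_l-\nu e_l+\kappa$, of weight $f_l(\kappa)$, for $1\leq l\leq2Q$. Such a return has index $l$ and direction $e_l$.
\end{itemize}
Their negatives, with the same weights, are the \emph{backward steps}. Let the coefficient of $E$ at a vector be the total weight of the steps equal to it. No step is zero, and the sum of all weights is at most $2(2+Q+4Qm^2t)\leq14Qm^2t$. An entry of $E^j$ is the total weight of the walks of $j$ steps that stay in $\Omega$. Let $R$ and $R'$ be the translates of the square by $p_1$ and by $p_{2Q+1}$. Consider a walk of $j\leq4Q$ steps from $p_1+u$ to $p_{2Q+1}+v$, where $u,v\in\{0,\dots,m-1\}^2$.

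First we show that $j=4Q$ and that all steps are forward. For $i=1,2$, let $\sigma_i$ and $\tau_i$ be the numbers of crossings and of returns in direction $e_i$, with backward steps counted negatively. The sum of the steps differs from $\nu(\sigma_1-\tau_1,\sigma_2-\tau_2)$ by at most $4Q((2Q+1)\Delta+m)\leq148Q^3m$ in each coordinate. The total displacement has norm at most $2Q\Delta+m\leq25Q^2m$. Since $\nu\geq199Q^3m$, we get $\sigma_i=\tau_i$.

The two coordinates of $p_{l+1}-p_l$ add up to $\Delta$. Adding the two coordinates of the total displacement therefore gives
\[
|(\tau_1+\tau_2)\Delta-2Q\Delta|\leq2m(4Q+1)<\Delta .
\]
So $\tau_1+\tau_2=2Q$ and $\sigma_1+\sigma_2+\tau_1+\tau_2=4Q$, as required.

Next we determine the order of the steps. A crossing in direction $e$ is possible only from a point whose $e$-coordinate is less than $m$. A return in direction $e$ is possible only from a point whose $e$-coordinate is at least $n/2$. We claim that after $2(l-1)$ steps the walk is at $p_l+\omega_l$ with $\omega_l\in(-m,2m)^2$. This holds for $l=1$, with $\omega_1=u$.

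Assume it for some $l\leq2Q$. Both coordinates of $p_l+\omega_l$ are less than $n/2$, and its $e_{l+1}$-coordinate is at least $m$. So the next step is the crossing $\nu e_l$, and
\begin{equation}\label{4.3}
0\leq\omega_l\cdot e_l<m .
\end{equation}
After this crossing, the only possible step is a return in direction $e_l$, say of index $l'$. It leads to
\[
(l'+1)\Delta e_l+(l-l')\Delta e_{l+1}+\omega_l+\kappa .
\]
If $l'>l$, this point is outside $\Omega$. If $l'<l$, both of its coordinates lie in $[m,n/2)$, so it is not in $R'$ and no further step is possible. Hence $l'=l$ and $\omega_{l+1}=\omega_l+\kappa$. For even $l$ we have $\kappa=0$. For odd $l$ we have $\omega_l\in[0,m)^2$, either because $l=1$ or by \eqref{4.3} for $l-1$ and $l$. In both cases the claim holds for $l+1$.

Thus a walk is determined by the points $u=\omega_1,\omega_3,\dots,\omega_{2Q+1}=v$ of $\{0,\dots,m-1\}^2$. Conversely, every such sequence gives a walk in $\Omega$. Its weight is $\prod_{i=1}^Q(F_i)_{\omega_{2i+1},\omega_{2i-1}}$, and the sum of these weights is $Y_{vu}$.
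\end{proof}

\section{Lower bounds for inversion formulas}\label{section5}

We first prove a bound with free parameters.

\begin{theorem}\label{th5.1}
Let $t,m,Q$ be as in \eqref{3.2}, let $n\geq200Q^3m$, and let $\lambda$ be an integer with $1\leq\lambda\leq t$. Put $\theta=t/(4N^{4/\lambda})$. Every formula of degree $D$ with $s$ generators and accuracy $N^{-60Q^2\lambda}$ satisfies
\begin{equation}\label{5.1}
s\geq Dt\left(e^{-1}\theta^{1/D}-1\right).
\end{equation}
In particular, $s\geq\frac15Dt\,\theta^{1/D}$ if $D\leq\frac12\log\theta$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the formula and put $\eta=N^{-14Q\lambda}$. Let $\mathcal{X}\subset\C^K$, $K=m^4$, be the image of the polynomial map $g\mapsto\eta^{-4Q}\Phi(g)_{R',R}$.

Take $Y\in\mathcal{Y}$ and the matrix $E$ of Lemma \ref{lemma4.3}. Since $t\leq m^2$, the coefficients of $E$ add up to at most $N^2$. So $T=I-\eta E$ belongs to $\mathcal{T}_n$, and the Neumann series gives
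\begin{equation}\label{5.2}
\eta^{-4Q}(T^{-1})_{R',R}=Y+\sum_{j>4Q}\eta^{j-4Q}(E^j)_{R',R}.
\end{equation}
The entries of the last sum are at most $2\eta N^{8Q+2}$. Hence $Y$ is within
\[
2\eta N^{8Q+2}+\eta^{-4Q}N^{-60Q^2\lambda}\leq N^{-5Q\lambda}
\]
of a point of $\mathcal{X}$, where we used $Q\geq14$.

The matrices of $\mathcal{Y}$ have integer entries of size at most $(m^2t)^Q\leq N^{2Q}$. By Theorem \ref{th4.1}, we may apply Lemma \ref{lemma3.2} with
\[
h=t!/2\leq N^t,\qquad\Lambda=N^{2Q},\qquad\epsilon=N^{-5Q\lambda},\qquad\mu=\lceil t/\lambda\rceil\leq2t/\lambda .
\]
Its hypothesis holds because $\epsilon^\mu h^2(3\Lambda^2)^t\leq N^{-5Qt}N^{(4Q+3)t}<1$. Since $K+1\leq N^2$ and $t\geq4$, we obtain
\[
h_t(\mathcal{X})\geq\frac{t!}{4N^{4t/\lambda}}\geq\frac14\left(\frac{t}{eN^{4/\lambda}}\right)^t\geq\theta^t .
\]
On the other hand, Lemma \ref{lemma3.1}(i) gives
\[
h_t(\mathcal{X})\leq\binom{s+Dt}{Dt}\leq\left(\frac{e(s+Dt)}{Dt}\right)^{Dt}.
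\]
These two inequalities yield \eqref{5.1}. If $D\leq\frac12\log\theta$, then $1\leq e^{-2}\theta^{1/D}$, and the last assertion follows from $e^{-1}-e^{-2}>\frac15$.
\end{proof}

Two choices of the parameters give the main result.

\begin{theorem}\label{th5.2}
Consider formulas of degree $D$ with $s$ generators, where $1\leq D\leq\frac14\log N$.

(i) There are absolute constants $c,C_1,n_0$ such that, for $n\geq n_0$, every formula with accuracy $\exp(-C_1\log^4N)$ satisfies
\[
s\geq cD\left(\frac N{\log^8N}\right)^{1+1/D}.
\]
In particular, this holds for every formula that is exact on a dense subset of $\mathcal{T}_n$.

(ii) For every $0<\delta<1$ there are $p=\mathcal{O}(\delta^{-3})$ and $n_0(\delta)$ such that, for $n\geq n_0(\delta)$, every formula with accuracy $N^{-p}$ satisfies $s\geq N^{1+1/D-\delta}$.
\end{theorem}

\begin{proof}
(i) Take $k=2$, and take the largest $q$ with $200Q^3m\leq n$. Then $Q$ and $\gamma$ are $\mathcal{O}(\log N)$, so $2^q\geq cn/\log^4N$ and $t\geq cN/\log^8N$. Take $\lambda=\lceil\log_2N\rceil$. For large $n$ we have $\lambda\leq t$ and $\theta\geq t/64\geq\sqrt N$, so that $D\leq\frac12\log\theta$. Moreover $60Q^2\lambda\log N\leq C_1\log^4N$. Theorem \ref{th5.1} gives $s\geq\frac15Dt(t/64)^{1/D}$.

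(ii) Take $q=\lambda=\lceil12/\delta\rceil$ and $p=60Q^2q$, and take the largest $k$ with $200Q^3m\leq n$. Then $k^{q+1}$ is at least a constant, depending on $q$, times $n/\log n$. So for large $n$ we have $t\geq4N^{1-1/q}$ and $\theta\geq N^{1-5/q}\geq\sqrt N$. Theorem \ref{th5.1} gives $s\geq\frac15N^{1+1/D-6/q}$, which exceeds $N^{1+1/D-\delta}$ for large $n$.
\end{proof}

By Theorems \ref{th2.1} and \ref{th5.2}, the least number of generators of a generically exact formula of fixed degree $D$ is $N^{1+1/D}$ up to logarithmic factors. An error bound in the spectral norm implies the same bound for the entries, so Theorem \ref{th5.2} also holds with that norm.

\section{2D and higher-dimensional problems}\label{section6}

\subsection{Solvers based on transforms and structured factors}

Consider a fixed sequence of operations that is meant to map $b$ to $T^{-1}b$. Each operation is of one of two kinds. It may apply a linear map that does not depend on $T$, such as an FFT, a sine transform or a restriction, to the vectors computed so far. Or it may multiply one of these vectors entrywise by a stored vector that depends on $T$, which we call a \emph{multiplier}. The GSF needs four multipliers of length at most $2n$.

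\begin{corollary}\label{cor6.1}
Fix $A\geq1$, and consider such sequences with $\ell$ multipliers of length at most $AN$.

(i) For every $\ell$ there is a $p$ such that, for large $n$, no such sequence has accuracy $N^{-p}$ on $\mathcal{T}_n$.

(ii) For large $n$, accuracy $\exp(-C_1\log^4N)$ on $\mathcal{T}_n$ requires $\ell\geq c\log N/\log\log N$.
\end{corollary}

\begin{proof}
The matrix of the sequence is a formula of degree $\ell$ with at most $A\ell N$ generators. For (i), apply Theorem \ref{th5.2}(ii) with $\delta=1/(2\ell)$. For (ii), either $\ell>\frac14\log N$, or Theorem \ref{th5.2}(i) gives $N^{1/\ell}\leq CA\log^{16}N$.
\end{proof}

For exact representations the obstruction holds for almost every matrix, even if the shape of the formula is adapted to it. Call a matrix of order $N$ \emph{simple} if it is BTTB, two-level Hankel, or has at most $4N$ nonzero entries. This includes two-level circulant, triangular BTTB, diagonal and permutation matrices.

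\begin{corollary}\label{cor6.2}
Let $n\geq n_0$ and $1\leq D\leq\frac14\log N$. For almost every real symmetric BTTB matrix $T$ of side $n$, every representation
\[
T^{-1}=\sum_{i=1}^{r}F_{i1}F_{i2}\cdots F_{iD}
\]
with simple factors has $r\geq cN^{1/D}/\log^{16}N$.
\end{corollary}

\begin{proof}
Fix $r$ below this bound, and fix the types and sparsity patterns of all factors. There are finitely many choices. Each is a formula $\Phi$ of degree $D$ with at most $4rDN$ generators. If $c$ is small enough, Theorem \ref{th5.2}(i) provides $T_0\in\mathcal{T}_n$ whose inverse is outside the closure of the image of $\Phi$.

By Chevalley's theorem, the closure of the image of a complex polynomial map is an algebraic set. So some polynomial $P$ vanishes on the image but not at $T_0^{-1}$. Then $P(T^{-1})$ is a nonzero rational function on the space of real symmetric BTTB matrices, and its zero set has measure zero.
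\end{proof}

We point out what these results say about the 2D scheme of \cite{Jian}. Its matrix is a Kronecker sum $A_2=I\otimes A+B\otimes I$ with SPD Toeplitz matrices $A$ and $B$. If $B=\sum_i\mu_iv_iv_i^T$ is an orthogonal eigendecomposition, then
\[
A_2^{-1}=\sum_iv_iv_i^T\otimes(A+\mu_iI)^{-1}.
\]
Together with \eqref{1.1}, this is a formula of degree four with $2N$ generators for such Kronecker sums. So our lower bounds do not apply to $A_2$ itself. By Corollary \ref{cor6.2}, they do apply to almost every symmetric BTTB perturbation of $A_2$, however small. A direct formula of bounded degree and linear size for that scheme must use more than the BTTB structure.

\subsection{More than two levels}

\begin{corollary}\label{cor6.3}
Let $d\geq2$, $n\geq n_0$ and $1\leq D\leq\frac12\log n$. Suppose that the closure of the image of a polynomial map of degree at most $D$ on $\C^s$ contains the inverses of all nonsingular complex $d$-level Toeplitz matrices of side $n$. Then
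\[
s\geq cD\,n^{d-2}\left(\frac{n^2}{\log^8n}\right)^{1+1/D}.
\]
For fixed $d$ and $D$, this is superlinear in the order $n^d$.
\end{corollary}

\begin{proof}
Choose $k$ and $q$ as in the proof of Theorem \ref{th5.2}(i), and let $\mathcal{V}$ be the set of inverses of BTTB matrices of side $n$. Letting $\eta\to0$ in \eqref{5.2}, we get $h_t(\mathcal{V})\geq t!/2\geq(t/4)^t$ from Lemma \ref{lemma3.1}(ii) and Theorem \ref{th4.1}.

Consider the $d$-level Toeplitz matrices that are circulant in the last $d-2$ levels. A fixed Fourier transform turns them into direct sums of $b=n^{d-2}$ arbitrary BTTB matrices. Multiplying polynomials in the separate summands shows that their inverses have $h_{bt}\geq(t/4)^{bt}$. Lemma \ref{lemma3.1}(i) now gives $s\geq Dbt\,(e^{-1}(t/4)^{1/D}-1)$, and we conclude as before.
\end{proof}

\section{Conclusion}\label{section7}

We have shown that an inversion formula of fixed degree $D$ for BTTB matrices with $n\times n$ blocks of order $n$ needs $N^{1+1/D}$ generators up to logarithmic factors, where $N=n^2$, and that this many suffice for generic matrices. The GSF, with bounded degree and linearly many generators, therefore has no two-level analog. This remains true for well-conditioned symmetric $M$-matrices and for approximate formulas of sufficiently high polynomial accuracy.

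The bounds concern polynomial representations of the inverse. They do not exclude nearly linear methods whose degree or number of iterations grows with $N$, nor small formulas for subfamilies such as Kronecker sums. It remains open to remove the logarithmic factors in \eqref{1.3}, to find the best dependence of $p$ on $\delta$ in Theorem \ref{th5.2}(ii), and to determine the exact exponents for three or more levels.

\end{document}
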